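# Anomalous Scaling in Bayesian Rate Estimation with Log-Correlated Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inference of a Poisson rate $e^{\gamma X}$ whose logarithm is a log-correlated Gaussian field: $1/f$ noise in time ($d=1$) or the free field in the plane ($d=2$). For these priors, fluctuations at the resolution scale do not shrink as events accumulate. We determine the large-sample posterior of smooth averages of $X$, rigorously and for every coupling $0<\gamma<\sqrt{2d}$. At exposure $n$ their variance decays as $n^{-\theta}$ instead of $n^{-1}$, where $2d(1-\theta)=\gamma^2\theta(1+\theta)$. The rescaled posterior converges to Gaussian white noise. In its intensity, the inverse rate $e^{-\gamma X}$ of the classical theory is replaced by the multiplicative chaos $e^{-\gamma\theta X}$. The same limit holds for every prior that has a density with respect to the Gaussian one.

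---

Spike trains, photon counts and maps of disease cases are records of events from which an underlying rate has to be inferred. Bayesian field theory [1,2] treats the posterior of the log-rate as a Gibbs measure, and usually analyses it by expanding around a Gaussian theory.

For a Brownian log-rate [3], Auconi, Codello, Burioni and Caldarelli [4] carried this expansion to second order in the pointwise posterior variance $\nu$. They observed that the estimated log-rate varies by $O(\sqrt\nu)$ over one correlation time $\tau$, so that its shape gives the leading correction to the variance. With abundant data all corrections vanish. The integrated covariance is then $2\nu\tau=1/r$, the inverse Fisher information at rate $r$. This is the classical Bernstein–von Mises behaviour, proved under regularity conditions in related nonparametric models [5]. Priors governed by other fixed points, such as anomalous diffusions, were left open in [4].

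The picture must change when the log-rate fluctuates equally at all scales. In time this happens for $1/f$ noise, the limit of anomalous diffusion with vanishing Hurst exponent and a familiar model for fractal spike trains [6]. In the plane it happens for the gradient action of [4] itself, which is the continuum limit of the intrinsic autoregressive prior of spatial statistics [7]. In both cases shape corrections accumulate over all resolved scales.

In this paper we solve the large-sample problem for these two marginal priors without expanding in the coupling. The shape of the signal changes the exponent of the learning curve. We find this exponent exactly and identify the limiting posterior.

The closest earlier results show that a log-correlated field can be recovered from its exactly known chaos measure [8,9], which is the case of infinite exposure. Parameter inference from networks built on Poisson samples of such a measure is studied in [10]. For $d=2$, the Hessian of our posterior is the resolvent form of Liouville Brownian motion, whose spectral asymptotics are studied in [11,12]. A different link between Bayesian field theory and gravity was proposed in [13]. We know of no earlier determination of the estimation rate or of the posterior limit in this setting.

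## The marginal rate estimation problem

One planar field serves for both dimensions. Let $\Gamma=\mathbb R^2$ if $d=2$, and $\Gamma=\mathbb R\times\{0\}$ if $d=1$. We write $dx$ for Lebesgue measure on $\Gamma$, and $d^2x$ for area.

A *cell* $q$ is an open axis-parallel square with centre $x_q\in\Gamma$ and side $\ell_q$. We put $|q|=\ell_q^d$. Its *children* are the $2^d$ cells of side $\ell_q/2$ that tile $q\cap\Gamma$. The observation window is $Q\cap\Gamma$, where $Q=(-\frac12,\frac12)^2$.

For a cell or disc $O$, let $X_O$ be the zero-boundary Gaussian free field with action $\frac12\|X\|_\nabla^2$, where $\|u\|_\nabla^2=\frac1{2\pi}\int|\nabla u|^2d^2x$. Near the diagonal its covariance is $G_O(x,y)=\ln(\rho_O(x)/|x-y|)+o(1)$, with $\rho_O$ the conformal radius.

The prior $P$ is the law of $X=X_Q$. In the orthonormal sine basis $e_\xi$ of the window,

$$
X|_\Gamma=\sum_{\xi\in\{1,2,\dots\}^d}\lambda_\xi^{-1/2}g_\xi\, e_\xi,\qquad
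\lambda_\xi=\begin{cases}\xi\coth(\pi\xi/2),&d=1,\\ \pi|\xi|^2/2,&d=2,\end{cases}\tag{1}
$$

with independent standard normal $g_\xi$. For $d=1$ this is $1/f$ noise. We write $X(\phi)=\int X\phi\,dx$.

We use four standard facts [16–18].

**(F1) Markov property.** For finitely many disjoint cells or discs $q\subset O$, we have $X_O=h+\sum_qX_q$ with independent summands. The *harmonic part* $h$ is harmonic in each $q$, where its variance is $\ln(\rho_O/\rho_q)$.

**(F2) Chaos.** Let $X_\epsilon$ denote circle averages. For $0<|\alpha|<\sqrt{2d}$, the measures $\epsilon^{\alpha^2/2}e^{\alpha X_\epsilon}dx$ converge in probability to a non-atomic measure $\mu_X^\alpha$ of full support. It is determined locally by $X|_\Gamma$, and $\mu^\alpha_{X+h}=e^{\alpha h}\mu_X^\alpha$ for continuous $h$. For $X_O$ its mean is $\rho_O^{\alpha^2/2}dx$.

**(F3) Girsanov formula.** For $X=X_O$ and $F\ge0$,

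$$
\mathbb E\int F(X,x)\,\mu_X^\alpha(dx)=\int\mathbb E F\big(X+\alpha G_O(\cdot,x),x\big)\,\rho_O(x)^{\alpha^2/2}dx .
$$

**(F4) Moments.** For a field with covariance $\ln(1/|x-y|)$ near $\overline Q$, the mass $\mu^\alpha(q)$ of a cell $q\subset Q$ has finite moments of every real order $p<2d/\alpha^2$.

Fix $0<\gamma<\sqrt{2d}$ and put $\mu=\mu_X=\mu_X^\gamma$. Given $X$, the data $D_n$ form a Poisson process with intensity $n\mu$. Constants $C$ never depend on $n$.

## Anomalous uncertainty

Let $\theta\in(0,1)$ be the positive solution of

$$
2d(1-\theta)=\gamma^2\theta(1+\theta).\tag{2}
$$

Put $\beta=\gamma\theta$ and $b=d+\gamma^2/2$. Then

$$
b\theta+\beta^2/2=d,\qquad \beta^2=\frac{2d\,\theta(1-\theta)}{1+\theta}<\frac d2 .\tag{3}
$$

In particular the chaos $M=\mu_X^{-\beta}$ is well defined.

**Theorem.** *There is a constant $c=c(d,\gamma)\in(0,\infty)$ such that the following hold as $n\to\infty$, for continuous test functions with compact support in the window.*

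*(a) In $L^1$ of the joint law of $(X,D_n)$,*

$$
n^\theta\,\mathrm{Var}\big(X(\phi)\mid D_n\big)\longrightarrow c\int\phi^2\,dM .\tag{4}
$$

*(b) For linearly independent $\phi_1,\dots,\phi_k$, consider the posterior law of*

$$
n^{\theta/2}\big(X(\phi_i)-\mathbb E[X(\phi_i)\mid D_n]\big)_{i\le k}.
$$

*Its total variation distance from the centred Gaussian with covariance $c\int\phi_i\phi_j\,dM$ tends to zero in probability.*

By (a), the smallest mean square error of any estimator of $X(\phi)$ is asymptotic to $c\,n^{-\theta}\int\phi^2\rho_Q^{\beta^2/2}dx$. Averages of the rate itself, in contrast, are estimated with mean square error $O(1/n)$ by counting events.

The exponent is $1-\gamma^2/d+O(\gamma^4)$ at weak coupling and decreases to $\sqrt2-1$ as $\gamma^2\to2d$. Equation (2) is the Knizhnik–Polyakov–Zamolodchikov relation [14,15]

$$
x=\Delta+\frac{\gamma^2}{2d}\Delta(\Delta-1)
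$$

at $x=2$ and $\Delta=1+\theta$.

The heuristic reason is as follows. Cut the window into cells containing about one event each. The log-rate is uncertain by an amount of order one in each cell, which therefore contributes $|q|^2$ to the variance. Equation (3) says that $|q|^2\mu(q)^{-\theta}$ scales like $M(q)$. Since $\mu(q)\approx1/n$, the contributions add up to order $n^{-\theta}M$. The next five sections and the appendices give the proof.

## Liouville form of the posterior

Call a continuous $w>0$ on $O\cap\Gamma$ *admissible* if $\mathbb E\int w\,d\mu_{X_O}<\infty$. For Poisson data $D$ with intensity $w\mu_{X_O}$, define the risk

$$
R_O(w,\phi)=\mathbb E\,\mathrm{Var}\big(X_O(\phi)\mid D\big).
$$

Its square root is a seminorm in $\phi$. It is nonincreasing in $w$, because data can be thinned.

Take $O=Q$; other cells follow by scaling. The configuration $\{x_1,\dots,x_k\}$ has weight $e^{-\int w\,d\mu}\prod_iw(x_i)\mu(dx_i)/k!$. Apply (F3) once for each event. Given the data, we obtain $X=Y+\gamma\sum_iG_Q(\cdot,x_i)$, where $Y$ has law

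$$
\pi(dY)\propto e^{-m(Q)}P(dY),\qquad m=f\mu_Y=w\mu_X,\qquad f=w\,e^{\gamma^2\sum_iG_Q(\cdot,x_i)} .\tag{5}
$$

This is Liouville theory with one insertion at each event, in the form used in [19].

Now suppose that the harmonic part $h$ for a family of disjoint cells is revealed along with the data. By (F1) and (F2), given $h$, the pairs $(X_q,D\cap q)$ are independent of each other and of the remaining events. Each is a problem of the same kind, with the almost surely admissible weight $we^{\gamma h}$. Therefore

$$
R_O(w,\phi)\ \ge\ \mathbb E\,\mathrm{Var}\big(X_O(\phi)\mid D,h\big)=\sum_q\mathbb E R_q(we^{\gamma h},\phi).\tag{6}
$$

## Scaling relation

The following functional makes precise the sum of $|q|^2$ over cells with about one event. For a finite measure $m$ and a cell $B$, put

$$
I_q(m)=\frac1{m(q)^2}\iint_{q\times q}\ln\frac{4\ell_q}{|x-y|}\,m(dx)\,m(dy)\ \ge1,
$$

$$
K_B(m)=\min\Big\{1,\ \inf_{\mathcal P}\sum_{q\in\mathcal P}|q|^2\Big(I_q(m)+\frac1{m(q)}\Big)\Big\}.\tag{7}
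$$

Here $\mathcal P$ runs over the partitions obtained from $B$ by finitely many replacements of a cell by its children.

To estimate $K$ we use an exactly scale-invariant field, as in [20]. On the disc $\mathbb B_r\subset\mathbb C$ of radius $r\le1$, let

$$
X_r^*=X_{\mathbb B_r}+Z,\qquad Z(x)=\sum_{k\ge1}k^{-1/2}\,\mathrm{Re}\big[\zeta_k(x/r)^k\big].\tag{8}
$$

The real and imaginary parts of the $\zeta_k$ are standard normal, independent of each other and of $X_{\mathbb B_r}$. The covariance of $Z$ is $-\ln|1-x\bar y/r^2|$, so that of $X_r^*$ is exactly $\ln(r/|x-y|)$. Write $X^*=X_1^*$, with chaos measures $\mu^*,M^*$ and harmonic part $h^*$ in $Q$.

Let $q\subset\mathbb B_r$ have side $\ell\le r$, and pull $X_r^*$ back to $Q$ by $x\mapsto x_q+\ell x$. Comparing covariances, we obtain in law $X^*+\Omega$, with harmonic part $h^*+\Omega$. Here $\Omega\sim\mathcal N(0,\ln(r/\ell))$ is an independent random constant. The two chaos measures pull back to

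$$
\big(\ell^{b}e^{\gamma\Omega}\mu^*,\ \ \ell^{d+\beta^2/2}e^{-\beta\Omega}M^*\big).\tag{9}
$$

**Lemma 1.** *For all $\lambda>0$, we have $\mathbb E K_Q(\lambda\mu^*)^2\le C\lambda^{-2\theta}$.*

The proof is in Appendix A.

Let $\mu_{[q]}$ be the pull-back of the rate measure from $q$ to $Q$. For $X_r^*$, Lemma 1 and (9) give

$$
\mathbb E K_Q(n\mu_{[q]})^p\le C\,n^{-p\theta}\ell^{-pb\theta-p^2\beta^2/2},\qquad p=1,2.\tag{10}
$$

The same bound holds for the prior $X$, uniformly over cells in a compact subset of $Q$. To see this, write $X^*=X+h^*$. For large $A$, the event that $|h^*|\le A$ on that subset has positive probability, and it is independent of $X$. On this event the values of $K_Q$ for the two fields differ by a factor of at most $e^{4\gamma A}$.

## Langevin fluctuations

The posterior (5) is log-concave. This gives an upper bound on the variance. It also gives a screening estimate, which says that the inequality in (6) loses almost nothing.

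**Lemma 2.** *Let $w$ be admissible on $Q$, and let $\phi$ be bounded and vanish outside a cell $B\subset Q$.*

*(i) The joint posterior law of finitely many averages of $X$ is log-concave, and*

$$
\mathrm{Var}(X(\phi)\mid D)\le C\|\phi\|_\infty^2\,\mathbb E[K_B(w\mu)\mid D].
$$

*(ii) Suppose that all cells of side $\delta$ meeting $B$ lie in a compact subset of $Q$. For $z\in[0,\delta)^d$, let $\mathcal G_z$ consist of those with centre in $z+\delta\mathbb Z^d$, and let $h_z$ be the corresponding harmonic part. For each $\eta>0$ there are a cell $B'$ with closure in $Q$ and a constant $C'$, both independent of $w$, such that*

$$
\operatorname{avg}_z\,\mathbb E\,\mathrm{Var}(X(\phi)\mid D,h_z)\ge(1-\eta)R_Q(w,\phi)-C'\,\mathbb E K_{B'}(w\mu)^2 .\tag{11}
$$

The proof is in Appendices B and C. It uses the Brascamp–Lieb inequality [21] and the Helffer–Sjöstrand representation [22] of a variance through the Langevin dynamics, as in the homogenization of gradient models [23,24].

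For $w=n$ the last term of (11) is $O(n^{-2\theta})$. This follows from (10), since $K_{B'}(n\mu)\le K_Q(n\mu_{[B']})$.

Let $\sigma_q^2=\mathrm{Var}(X_q(\phi)\mid D_n,h)$ for a cell of side $\ell$. Rescaling part (i) gives

$$
\sigma_q^2\le C|q|^2\sup_q\phi^2\;\mathbb E[K_Q(n\mu_{[q]})\mid D_n,h].
$$

Hence, by (10) and (3),

$$
\mathbb E\sigma_q^2\le C\sup_q\phi^2\;n^{-\theta}\ell^d,\qquad
\mathbb E\sigma_q^4\le C\sup_q\phi^4\;n^{-2\theta}\ell^{2d-\beta^2}.\tag{12}
$$

These bounds hold for $X_r^*$, and for $X$ on compact subsets of $Q$.

## Homogeneous case

We obtain the constant $c$ by combining (6) with renewal theory, as is done for spectra of self-similar sets [25,26]. Put

$$
\Phi(\lambda)=\mathbb E R_Q(\lambda e^{\gamma h^*},1),\qquad g(s)=e^{\theta s}\Phi(e^s).
$$

By (5), the posterior is absolutely continuous with respect to a shifted Gaussian law, so $g>0$. Lemmas 1 and 2(i) give $g(s)\le C\min(1,e^{\theta s})$.

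Let $h$ be the harmonic part of $X_r^*$ in a cell $q$ of side $\ell$. By scaling,

$$
\mathbb E R_q(\lambda e^{\gamma h},1)=|q|^2\,\mathbb E\,\Phi(\lambda\ell^be^{\gamma\Omega}).
$$

Express $\Phi$ through $g$, and absorb the factor $e^{-\beta\Omega}$ into a shift of $\Omega$. With (3) this gives

$$
\lambda^\theta\,\mathbb E R_q(\lambda e^{\gamma h},1)=|q|\,r^{\beta^2/2}\;\mathbb E\,g\Big(\ln\lambda+b\ln\ell-\gamma\beta\ln\frac r\ell+\gamma\Omega\Big).\tag{13}
$$

**Lemma 3.** *The limit $c=\lim_{s\to\infty}g(s)$ exists and lies in $(0,\infty)$.*

*Proof.* Let $a=(b+\gamma\beta)\ln2$, and let $Tg(s)=\mathbb E g(s-\varsigma)$ with $\varsigma\sim\mathcal N(a,\gamma^2\ln2)$. Apply (6) to the children of $Q$, and use (13) with $r=1$ and $\ell=\frac12$. This gives $\psi:=g-Tg\ge0$.

Since $g$ is bounded and vanishes at $-\infty$, we have $T^kg\to0$ pointwise. Hence

$$
Tg(s)=\sum_{k\ge1}T^k\psi(s)=\int_{\mathbb R}\psi(y)\,U(s-y)\,dy ,
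$$

where $U$ is the sum over $k\ge1$ of the densities of $\mathcal N(ka,k\gamma^2\ln2)$. The function $U$ is bounded, and it tends to $1/a$ at $+\infty$ by the renewal theorem [27].

Fatou's lemma shows that $\int\psi<\infty$. Dominated convergence then gives $Tg(s)\to c:=a^{-1}\int\psi$. Moreover $c>0$, since otherwise $Tg$ would vanish identically.

As $g\ge Tg$, we have $\liminf g\ge c$. As $\Phi$ is nonincreasing,

$$
g(s)\le\frac{e^{\theta\epsilon}}\epsilon\int_{s-\epsilon}^s(Tg+\psi)\longrightarrow e^{\theta\epsilon}c .
$$

Let $\epsilon\to0$. ∎

## Shape corrections

We next find how the risk in a small cell depends on the surrounding profile.

**Lemma 4.** *Let $O\subset Q$ be a cell, $w$ admissible on $O$, and $\phi$ continuous. Let $h$ be the harmonic part of $X_O$ in a cell $q$ of side $\ell$. Uniformly for $x_q$ in a compact subset of $O$,*

$$
\lim_{\ell\to0}\ \limsup_{n\to\infty}\left|\frac{n^\theta}{|q|}\,\mathbb E R_q(nwe^{\gamma h},\phi)-c\,\big(\phi^2w^{-\theta}\rho_O^{\beta^2/2}\big)(x_q)\right|=0 .
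$$

*Proof.* Fix $r$ smaller than half the distance from the compact set to $\partial O$. Let $\mathbb B$ be the disc of radius $r$ about $x_q$, and write $X_O=X_{\mathbb B}+H$. Take an independent $Z$ as in (8), centred at $x_q$. The harmonic part $h'$ of $X_{\mathbb B}+Z$ in $q$ is independent of $H$, and $h=h'+H-Z$.

Put $F(\lambda)=\lambda^\theta|q|^{-1}R_q(\lambda e^{\gamma h'},\phi)$. By (12),

$$
\mathbb EF(\lambda)\le C,\qquad \mathbb EF(\lambda)^2\le C\ell^{-\beta^2}.
$$

Apply (13) and Lemma 3 to the constant $\phi(x_q)$, and (12) to $\phi-\phi(x_q)$. The seminorm property gives

$$
\limsup_{\lambda\to\infty}\big|\mathbb EF(\lambda)-c\,\phi(x_q)^2r^{\beta^2/2}\big|\le C\operatorname{osc}_q\phi .\tag{14}
$$

Let $\mathcal A=\{\sup_q|Z|\le\sqrt\ell\}$. Since $\sup_q|Z|\le\sum_k(\ell/r)^k|\zeta_k|$, the probability of $\mathcal A^c$ vanishes faster than any power of $\ell$. Define

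$$
W_+=e^{\gamma\sqrt\ell}\sup_q\,we^{\gamma H},\qquad W_-=e^{-\gamma\sqrt\ell}\inf_q\,we^{\gamma H}.
$$

On $\mathcal A$, monotonicity of the risk gives

$$
W_+^{-\theta}F(nW_+)\ \le\ \frac{n^\theta}{|q|}R_q(nwe^{\gamma h},\phi)\ \le\ W_-^{-\theta}F(nW_-).
$$

Multiply by $\mathbf 1_{\mathcal A}$ and take expectations. The middle term is independent of $\mathcal A$. In the outer terms, the indicator can be removed at a cost of at most $C\ell^{-\beta^2/2}\,\mathbb P(\mathcal A^c)^{1/2}$, which tends to zero.

Now condition on $H$ and let $n\to\infty$, using (14) and dominated convergence. The outer terms become $c\,\phi(x_q)^2r^{\beta^2/2}\,\mathbb EW_\pm^{-\theta}$, up to errors that vanish with $\ell$.

Finally, $H$ is harmonic in $\mathbb B$, and the suprema of $|H|$ and $|\nabla H|$ on the concentric disc of radius $r/2$ have uniformly Gaussian tails. So, uniformly as $\ell\to0$,

$$
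\mathbb EW_\pm^{-\theta}\to w(x_q)^{-\theta}\,\mathbb Ee^{-\beta H(x_q)}=w(x_q)^{-\theta}\big(\rho_O(x_q)/r\big)^{\beta^2/2}.\qquad∎
$$

*Proof of part (a) of the Theorem.* We proceed in four steps.

*Step 1: bounds on the risk.* Apply (6) to small cells tiling a compact part of $O\cap\Gamma$, and use Lemma 4. Refining the cells and exhausting $O$, we obtain for every admissible $w$

$$
\liminf_n n^\theta R_O(nw,\phi)\ge c\int_O\phi^2w^{-\theta}\rho_O^{\beta^2/2}dx .\tag{15}
$$

In the other direction, (11) and the equality in (6) give

$$
(1-\eta)\,n^\theta R_Q(n,\phi)\le\operatorname{avg}_z\sum_{q\in\mathcal G_z}n^\theta\,\mathbb ER_q(ne^{\gamma h_z},\phi)+O(n^{-\theta}).
$$

The sums are uniformly bounded by (12). Let $n\to\infty$, then $\eta\to0$, then $\delta\to0$. Lemma 4 yields

$$
\limsup_n n^\theta R_Q(n,\phi)\le c\int\phi^2\rho_Q^{\beta^2/2}dx=\mathbb E\Sigma,\qquad \Sigma:=c\int\phi^2dM .\tag{16}
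$$

*Step 2: conditioning on a fixed grid.* Let $h^j$ be the harmonic part for the $2^{jd}$ descendants $q$ of $Q$ in generation $j$. Put

$$
V_{n,j}=n^\theta\sum_q\sigma_q^2,\qquad S_{n,j}=\mathbb E[V_{n,j}\mid h^j]=n^\theta\sum_qR_q(ne^{\gamma h^j},\phi).
$$

Applying (15) in each cell gives, almost surely,

$$
\liminf_nS_{n,j}\ge c\sum_q\int_q\phi^2e^{-\beta h^j}\rho_q^{\beta^2/2}dx=\mathbb E[\Sigma\mid h^j].
$$

By (6) and (16), $\limsup_n\mathbb ES_{n,j}\le\mathbb E\Sigma$. The negative part of $S_{n,j}-\mathbb E[\Sigma\mid h^j]$ tends to zero in $L^1$ by dominated convergence. The bound on the means then forces $S_{n,j}\to\mathbb E[\Sigma\mid h^j]$ in $L^1$.

Let $\Delta_{n,j}=\mathbb E[X(\phi)\mid D_n,h^j]-\mathbb E[X(\phi)\mid D_n]$. It follows that

$$
n^\theta\,\mathbb E\Delta_{n,j}^2=n^\theta R_Q(n,\phi)-\mathbb ES_{n,j}\longrightarrow0 .\tag{17}
$$

*Step 3: refining the grid.* Given $h^j$, the variables $\sigma_q^2$ are independent. For large $j$, (12) therefore gives

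$$
\mathbb E(V_{n,j}-S_{n,j})^2\le n^{2\theta}\sum_q\mathbb E\sigma_q^4\le C\,2^{-j(d-\beta^2)} .\tag{18}
$$

The $\sigma$-fields of the $h^j$ increase. Together they determine $X|_\Gamma$, because $\sum_qX_q(\psi)$ has variance $O(2^{-jd})$ for bounded $\psi$. So $\mathbb E[\Sigma\mid h^j]\to\Sigma$ in $L^1$. Since $\beta^2<d$,

$$
\lim_{j\to\infty}\limsup_{n\to\infty}\mathbb E|V_{n,j}-\Sigma|=0 .\tag{19}
$$

*Step 4: removing the grid.* For every integrable function $F$ of $X|_\Gamma$,

$$
\mathbb E\big|\mathbb E[F\mid D_n]-F\big|\longrightarrow0 .\tag{20}
$$

Indeed, (16) gives this for Lipschitz functions of finitely many averages, and these are dense in $L^1$.

By the law of total variance,

$$
n^\theta\,\mathrm{Var}(X(\phi)\mid D_n)=\mathbb E[V_{n,j}+n^\theta\Delta_{n,j}^2\mid D_n].
$$

Equations (17), (19) and (20) now prove (4). ∎

## Gaussian limit

*Proof of part (b) of the Theorem.* Write

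$$
X(\phi)-\mathbb E[X(\phi)\mid D_n]=\Delta_{n,j}+\sum_q\varepsilon_q,\qquad \varepsilon_q=X_q(\phi)-\mathbb E[X_q(\phi)\mid D_n,h^j].
$$

Given $(D_n,h^j)$, the $\varepsilon_q$ are independent, centred and log-concave, with variances $\sigma_q^2$. By log-concavity their third absolute moments are at most $C\sigma_q^3$. Replacing them one at a time by Gaussian variables gives

$$
\Big|\mathbb E\big[e^{in^{\theta/2}\sum_q\varepsilon_q}\mid D_n,h^j\big]-e^{-V_{n,j}/2}\Big|
\le Cn^{3\theta/2}\sum_q\sigma_q^3
\le CV_{n,j}^{1/2}\Big(n^{2\theta}\sum_q\sigma_q^4\Big)^{1/2}.
$$

By (12) and (18), the expectation of the right side tends to zero as $j\to\infty$, uniformly in $n$. With (17), (19) and (20) we conclude that

$$
\mathbb E\big[e^{in^{\theta/2}(X(\phi)-\mathbb E[X(\phi)\mid D_n])}\mid D_n\big]\longrightarrow e^{-\Sigma/2}\quad\text{in }L^1 .
$$

Apply this to $\phi=\sum_it_i\phi_i$. By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, the posterior characteristic functions converge for almost every $t$. This gives weak convergence to the stated Gaussian, which is nondegenerate because $M$ has full support.

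Log-concave densities that converge weakly to a density also converge in total variation [28, Prop. 2]. This proves (b). ∎

## Beyond the Gaussian prior

**Corollary.** *Let the prior be $F\cdot P$, where $F\ge0$ is any function of $X|_\Gamma$ with $\mathbb EF=1$, and let the data be generated under this prior. Then part (b) holds for the new posterior, with the same $\theta$, $c$ and $M$, and with the centring computed under $P$.*

*Proof.* The new posterior has density $F/\mathbb E[F\mid D_n]$ with respect to the old one. Under the new law, the expected total variation distance between them is $\frac12\mathbb E|F-\mathbb E[F\mid D_n]|$, which tends to zero by (20). Convergence in probability passes to the new law by absolute continuity. ∎

This covers mean profiles of finite action, mass terms, and stable Wick-ordered polynomial interactions. It is the marginal counterpart of the universality of the leading shape correction found in [4].

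## Discussion

For a Brownian log-rate, the shape of the signal gives a correction to the posterior variance that disappears with increasing data [4]. For a log-correlated log-rate it changes the scaling law. The inverse Fisher information $1/(nr)$ is replaced by a renormalized power $(nr)^{-\theta}$, with $\theta$ varying continuously with the coupling. The posterior of smooth averages is still Gaussian in the limit, but error bars that shrink as $n^{-1/2}$ are too narrow by a power of $n$. For $d=1$ and $\gamma=1$, for example, $\theta=(\sqrt{17}-3)/2\approx0.56$. Halving the error then takes about twelve times as much data, instead of four.

The results concern signals drawn from the prior, and are not uniform over fixed signals. The constant $c$ is characterized by Lemma 3 but not evaluated. Dimensions $d\ge3$ and the critical coupling $\gamma^2=2d$ are not covered.

## Appendix A: Cells of equal mass

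We prove Lemma 1. In this appendix $\mu$ and $M$ stand for $\mu^*$ and $M^*$.

*Moments of $I_Q$.* Let $\tau_k\le1$ be the largest value of $\mu(q)/\mu(Q)$ in generation $k$. We have

$$
\ln\frac4{|x-y|}\le C\sum_{k\ge0}\mathbf 1\{|x-y|\le2^{1-k}\},
$$

and a ball of radius $2^{1-k}$ meets a bounded number of cells of generation $k$. Hence $I_Q(\mu)\le C\sum_k\tau_k$.

For $1<p<2d/\gamma^2$, (9) and (F4) give

$$
\mathbb E\sum_q\mu(q)^p=C\,2^{-k(p-1)(d-\gamma^2p/2)},
$$

where the sum is over generation $k$. So $\mathbb E\max_q\mu(q)$ decays exponentially in $k$. For any $t\ge1$,

$$
\mathbb E\tau_k^t\le\mathbb E\tau_k^{1/2}\le\big(\mathbb E\max_q\mu(q)\big)^{1/2}\big(\mathbb E\mu(Q)^{-1}\big)^{1/2}.
$$

By Minkowski's inequality, $I_Q(\mu)$ has moments of all orders.

*The partition.* If $\lambda\mu(Q)<1$, then $K_Q(\lambda\mu)\le(\lambda\mu(Q))^{-\theta}$, and (F4) suffices.

Otherwise we use a partition of the kind introduced in [15]. Let $\mu_-(q)$ be the smallest mass of a child of $q$. Starting from $Q$, split a cell whenever $\mu_-(q)\ge1/\lambda$. As the total mass is finite, this ends with a finite partition $\mathcal P$ whose cells satisfy

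$$
\mu_-(q)<1/\lambda\le\mu(q).\tag{A.1}
$$

Since $I_q\ge1$ and $I_q(\lambda\mu)=I_q(\mu)$, it follows that

$$
\lambda^\theta K_Q(\lambda\mu)\le2\sum_{q\in\mathcal P}M(q)\,\Xi_q,\qquad \Xi_q=\frac{|q|^2I_q(\mu)}{M(q)\,\mu_-(q)^\theta}.
$$

Under (9), both $\Omega$ and $\ell$ cancel from $\Xi_q$, the latter by (3). Also $\Xi_Q$ has moments of all orders, by (F4) and the preceding estimate.

Sum $M(q)\Xi_q^4$ over all cells of generation $k$ that satisfy (A.1), and take expectations. By (9) and the shift of $\Omega$ used in (13), the result is

$$
\mathbb E\Big[M(Q)\,\Xi_Q^4\;\mathbf 1\{\ln\mu_-(Q)<\varsigma_1+\dots+\varsigma_k-\ln\lambda\le\ln\mu(Q)\}\Big].
$$

The $\varsigma_i$ are independent of each other and of the field, with law $\mathcal N((b+\gamma\beta)\ln2,\gamma^2\ln2)$. This random walk has positive drift, so it visits any interval of length $L$ at most $C(1+L)$ times on average. Summing over $k$,

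$$
\mathbb E\sum_{q\in\mathcal P}M(q)\,\Xi_q^4\le C\,\mathbb E\Big[M(Q)\,\Xi_Q^4\Big(1+\ln\frac{\mu(Q)}{\mu_-(Q)}\Big)\Big]<\infty ,
$$

uniformly in $\lambda$. Two applications of Hölder's inequality give

$$
\mathbb E\Big(\sum_{\mathcal P}M(q)\,\Xi_q\Big)^2\le\big(\mathbb EM(Q)^3\big)^{1/2}\Big(\mathbb E\sum_{\mathcal P}M(q)\,\Xi_q^4\Big)^{1/2}.
$$

The third moment is finite because $2d/\beta^2>4$. ∎

## Appendix B: Energy inequalities

Let $u$ be Lipschitz on $Q$ and vanish on $\partial Q$. Write $\|u\|_p$ for its $L^p(dx)$ norm on the window, and put

$$
\mathcal E_m(u)=\|u\|_\nabla^2+\gamma^2\int u^2dm .
$$

We claim that for every cell $B\subset Q$,

$$
\Big(\int_B|u|\,dx\Big)^2\le CK_B(m)\,\mathcal E_m(u),\tag{B.1}
$$

$$
\|u\|_2^2\le C\big(K_B(m)^{1/3}+(1-|B|)^{1/2}\big)\,\mathcal E_m(u).\tag{B.2}
$$

On a square $q$, the value $|u(x)|$ differs from the area mean of $|u|$ by at most $C\int_q|\nabla u(z)|\,|x-z|^{-1}d^2z$ [29, Lemma 7.16]. Average this bound against $m/m(q)$ and against $dx/|q|$. Use Cauchy–Schwarz and

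$$
\int_q\frac{d^2z}{|x-z|\,|y-z|}\le C\ln\frac{4\ell_q}{|x-y|}.
$$

The result is

$$
\frac1{|q|}\int_q|u|\,dx\le\Big(\frac1{m(q)}\int_qu^2dm\Big)^{1/2}+C\Big(I_q(m)\int_q|\nabla u|^2d^2x\Big)^{1/2}.
$$

Multiply by $|q|$, sum over a partition, and apply Cauchy–Schwarz. This gives (B.1) with the infimum in (7) in place of $K_B$. The bound with $1$ in place of $K_B$ follows from the Sobolev (or trace) inequality $\|u\|_4\le C\|u\|_\nabla$.

For (B.2), combine (B.1) and the same inequality with

$$
\int_Bu^2dx\le\Big(\int_B|u|\,dx\Big)^{2/3}\|u\|_4^{4/3},\qquad \int_{Q\setminus B}u^2dx\le(1-|B|)^{1/2}\|u\|_4^2 .
$$

## Appendix C: Variance and screening

We prove Lemma 2. Fix the data, and write $\langle\cdot\rangle$ and $\mathrm{Var}$ for expectation and variance under $\pi$ in (5). The shift from $Y$ to $X$, and the induced shift of $h_z$, depend only on the data. So it suffices to prove log-concavity for $Y$, together with

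$$
\mathrm{Var}\,Y(\phi)\le C\|\phi\|_\infty^2\langle K_B(m)\rangle ,\tag{C.1}
$$

$$
\operatorname{avg}_z\inf_J\big\langle(Y(\phi)-J(h_z))^2\big\rangle\ge(1-\eta)\,\mathrm{Var}\,Y(\phi)-C'\langle K_{B'}(m)^2\rangle .\tag{C.2}
$$

Here $J$ ranges over bounded measurable functions.

*Regularization.* Let $H_k$ be the span of the $e_\xi$ with $|\xi|_\infty\le k$, with the $L^2(dx)$ scalar product, and let $\Pi$ be the orthogonal projection onto it. For $d=1$, extend its elements harmonically to the two halves of $Q$, with zero values on $\partial Q$. In both dimensions, $u=\sum u_\xi e_\xi\in H_k$ satisfies

$$
\|u\|_\nabla^2=\sum\lambda_\xi u_\xi^2,\qquad \int_Qu^2d^2x\le\|u\|_2^2 .
$$

In (5), replace $m$ first by $m_L=\min(f,L)\,\mu_Y$, and then by $m_{L,k}=\mathbb E_P[m_L\mid\Pi Y]$. We show that it is enough to prove the claims for $m_{L,k}$, up to errors $o(1)$ as $k\to\infty$.

Let $k\to\infty$ and then $L\to\infty$. The masses of cells converge almost surely, by martingale convergence and monotone convergence respectively. So the densities of the regularized laws with respect to $P$ converge almost surely and boundedly. Variances therefore converge, and log-concavity persists. The infima in (C.2) are uniformly bounded, and their upper limit is at most the limiting infimum.

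It remains to check that the upper limit of $K_B$ is at most its value at the limiting measure, when that measure is finite. Put $N_q(m)=m(q)I_q(m)^{1/2}$. This is an increasing convex function of $m$, because its kernel is positive and, by (8), positive definite. Jensen's inequality, (9) and Appendix A give

$$
\mathbb E_PN_q(\mu_Y)\le\mathbb EN_q(\mu^*)<\infty ,
$$

since $\mathbb E[\mu^*\mid X_Q]\ge\mu_{X_Q}$. Hence, almost surely,

$$
N_q(m_{L,k})\le\mathbb E_P[N_q(m_L)\mid\Pi Y]\longrightarrow N_q(m_L).
$$

Also $N_q(m_L)\uparrow N_q(m)$. As $K_B\le1$ is an infimum over countably many finite partitions, the required semicontinuity follows, and it passes to expectations.

From now on $m=m_{L,k}$. It has the form $a_k(x)e^{\gamma\Pi Y(x)}dx$ with $a_k$ bounded and deterministic. The variable $y=\Pi Y$ has density proportional to $e^{-V}$ on $H_k$, where

$$
V(y)=\tfrac12\|y\|_\nabla^2+m(Q),\qquad \nabla^2V(u,u)=\mathcal E_m(u)\ge\|u\|_2^2 .
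$$

The remaining modes are Gaussian and independent of $y$. So $\sigma^2:=\mathrm{Var}\int\phi\,y\,dx$ equals $\mathrm{Var}\,Y(\phi)+o(1)$.

*Variance bound.* Marginals are log-concave by Prékopa's theorem. The Brascamp–Lieb inequality [21] states that

$$
\sigma^2\le\Big\langle\sup_{u\in H_k}\frac{(\int\phi u\,dx)^2}{\mathcal E_m(u)}\Big\rangle .
$$

With (B.1), this proves (C.1).

*The response field.* Let $\mathsf P_t$ be the semigroup of the Langevin equation $dy=-\nabla V\,dt+\sqrt2\,dW$ on $H_k$. With $F(y)=\int\phi\,y\,dx$, define the smooth $H_k$-valued function

$$
u(y)=\int_0^\infty\nabla\mathsf P_tF(y)\,dt .
$$

Gradient contraction for strongly convex potentials and the Helffer–Sjöstrand identity [22,30] give

$$
\|u\|_2\le\|\phi\|_2,\qquad \sigma^2=\Big\langle\int\phi u\,dx\Big\rangle=\big\langle\mathcal E_m(u)+\|\partial u\|_{\rm HS}^2\big\rangle ,\tag{C.3}
$$

where $\partial u$ is the Jacobian in $y$.

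*Cutting it at the grid.* Choose $\chi^0\in C_c^\infty(Q)$ with values in $[0,1]$ and $\int\chi^0dx\ge1-\eta$. Put

$$
\chi(x)=\sum_{q\in\mathcal G_z}\chi^0\Big(\frac{x-x_q}\delta\Big),\qquad v=\chi u .
$$

Shifting $Y$ by a function supported inside the cells leaves $h_z$ unchanged.

Let $S$ be the score of the vector field $v$, defined by $\langle S\Psi\rangle=\langle\partial_v\Psi\rangle$ for test functions $\Psi$ of $Y$. Integration by parts gives

$$
\big\langle S\,(Y(\phi)-J(h_z))\big\rangle=\Big\langle\int\phi v\,dx\Big\rangle ,
$$

$$
\langle S^2\rangle=\Big\langle\|v\|_\nabla^2+\gamma^2\int(\Pi v)^2dm+\operatorname{tr}\big[(\Pi\chi\,\partial u)^2\big]\Big\rangle .\tag{C.4}
$$

These integrations involve finitely many coordinates. They are justified by first multiplying $u$ by a smooth cutoff in $y$, which (C.3) allows us to remove. Expanding $\langle(Y(\phi)-J-S)^2\rangle\ge0$, we obtain

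$$
\big\langle(Y(\phi)-J(h_z))^2\big\rangle\ge2\Big\langle\int\phi\chi u\,dx\Big\rangle-\langle S^2\rangle .\tag{C.5}
$$

On $B\cap\Gamma$, the average of $\chi$ over $z$ is the constant $\int\chi^0dx$. So the first term on the right averages to at least $2(1-\eta)\sigma^2$.

*The cost of the cut.* Constants in this step may depend on $\eta$, $\delta$ and $\phi$. The trace in (C.4) is at most $\|\partial u\|_{\rm HS}^2$, and

$$
\|v\|_\nabla^2\le(1+\eta)\|u\|_\nabla^2+C\|u\|_2^2 .
$$

For the middle term, expand $\chi$ on the window in a cosine series. Its coefficients $\hat\chi_j$ decay faster than any power, uniformly in $z$. The mode $j$ can move $e_\xi$ out of $H_k$ only if $k-|j|_\infty<|\xi|_\infty\le k$. By (1), the sum of $1/\lambda_\xi$ over this shell is at most $C|j|^2/k$. Cauchy–Schwarz then gives

$$
\sup_{Q\cap\Gamma}|v-\Pi v|\le C\sum_j|\hat\chi_j|\,|j|\,k^{-1/2}\|u\|_\nabla\le Ck^{-1/2}\|u\|_\nabla .
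$$

Hence

$$
\int(\Pi v)^2dm\le(1+\eta)\int u^2dm+Ck^{-1}\|u\|_\nabla^2\,m(Q).
$$

The last term has expectation $o(1)$. Where $m(Q)\le\sqrt k$, this follows from (C.3). Where $m(Q)>\sqrt k$, it follows from $\|u\|_\nabla\le Ck$ and the factor $e^{-m(Q)}$ in the density. By (C.3) we conclude that

$$
\langle S^2\rangle\le(1+\eta)\sigma^2+C_1\langle\|u\|_2^2\rangle+o(1),
$$

with $C_1$ independent of $f$, $L$, $k$ and $z$.

Finally, given $\epsilon>0$, choose a cell $B'$ with closure in $Q$ and $1-|B'|\le\epsilon^2$. Use (B.2) when $K_{B'}(m)\le\epsilon^3$, and the first bound in (C.3) otherwise. This gives

$$
\|u\|_2^2\le C\epsilon\,\mathcal E_m(u)+\|\phi\|_2^2\,\epsilon^{-6}K_{B'}(m)^2 .
$$

Take $\epsilon$ with $CC_1\epsilon\le\eta$ and insert these bounds in (C.5). We obtain (C.2) with $4\eta$ in place of $\eta$, up to $o(1)$. Since $\eta$ was arbitrary, averaging over the data proves Lemma 2. ∎
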